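\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{mydef}{Definition}
\newtheorem{mylmm}{Lemma}
\newtheorem{mythm}{Theorem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}_\sigma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Counting Symbols in Bottleneck Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ take $m$ values and let $Y$ be finite. Both boundaries of the set of $f$-information pairs $(I_f(W;X),I_f(W;Y))$ with $W\to X\to Y$ are attained by representations $W$ with at most $m+1$ symbols. We ask when $m$ symbols suffice for every $P_{XY}$. We assume that the same $f$ is used in both coordinates, and that $f$ is continuous on $[0,\infty)$ and real analytic with $f''>0$ on $(0,\infty)$. For $m\ge3$, the bottleneck and the funnel have the same answer: $m$ symbols suffice if and only if $I_f$ is a multiple of $\chi^2$-information and $m\le5$. For $m=2$, we settle the question for the Hellinger informations of all orders $\alpha>0$. The bottleneck can require a third symbol exactly when $2<\alpha<3$, and the funnel exactly when $\alpha\notin[2,3]$.
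\end{abstract}

\section{Introduction}
The Information Bottleneck (IB) \cite{tishby} looks for a compressed representation $W$ of a source $X$ that remains informative about a target $Y$. The Privacy Funnel (PF) \cite{makhdoumi} looks for one that is informative about $X$ and hides $Y$. Any numerical attack on either problem starts by fixing the alphabet of $W$, and so it needs a cardinality bound.

Hsu, Asoodeh, Salamatian and Calmon \cite{hsu} extended both problems to the $f$-information $I_f(X;Y)\triangleq D_f(P_{XY}\|P_XP_Y)$. When the same $f$ measures both quantities, their bottleneck and funnel functionals are
\begin{align}
\mathsf B_f(P_{XY},x)&\triangleq\max\{I_f(W;Y): I_f(W;X)\le x\},\label{eq:B}\\
\mathsf F_f(P_{XY},x)&\triangleq\min\{I_f(W;Y): I_f(W;X)\ge x\},\label{eq:F}
\end{align}
where $W\to X\to Y$ and $0\le x\le I_f(X;X)$. The choice $f(t)=t\log t$ gives the IB and the PF, and $f(t)=t^2-1$ gives their \emph{Estimation Bottleneck} and \emph{Estimation Privacy Funnel}. Extending Witsenhausen and Wyner \cite{ww}, they showed that $m+1$ symbols suffice when $X$ takes $m$ values \cite[Lemma~1]{hsu}. That argument counts dimensions and uses only the continuity of $f$. It leaves open whether a well chosen $f$ can do better.

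For mutual information, the question has been studied in detail. The Lagrangian form of the IB needs only $m$ symbols \cite{harremoes}, which led to claims that the same is true of \eqref{eq:B}. Benger \textit{et al.} \cite{benger} refuted these claims for every $m\ge3$ using Hamming channels. Tang and Chen \cite{tang} recently proved that two symbols do suffice for the IB when $m=2$. For the PF, $m$ symbols do not always suffice \cite{asoodeh}, and erasure-type solutions for symmetric channels appear in \cite{hsu,dikshtein}. Approximate cardinality bounds are given in \cite{hw}. For other $f$ we know of no exact results on general channels. In particular, the bound used for $\chi^2$-information is $m+1$ \cite{wang}.

In this paper, we call $f$ \emph{regular} if $f(1)=0$, $f$ is continuous on $[0,\infty)$, and $f$ is real analytic with $f''>0$ on $(0,\infty)$. The Kullback--Leibler, $\chi^2$, Hellinger, Jensen--Shannon and Le~Cam divergences are of this kind, while total variation is not. For every regular $f$ and every $m\ge3$, we prove that the best cardinality bound for each of \eqref{eq:B} and \eqref{eq:F} is
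\begin{equation}\label{eq:main}
\begin{cases}
m,&\text{if $f$ is quadratic and $m\le5$},\\
m+1,&\text{otherwise}.
\end{cases}
\end{equation}
Within this range, the two estimation problems of \cite{hsu} are therefore the only ones for which the general bound can be improved, and the improvement ends at six letters. For $m=2$, we find the best bound for the Hellinger informations of every positive order, which extends \cite{tang}.

Section~\ref{sec:GP} develops a method for building examples without solving a bottleneck problem in closed form. Section~\ref{sec:BP} establishes \eqref{eq:main}, and Section~\ref{sec:bin} treats binary sources. The longer proofs are in the Appendix.

\section{Geometric Properties}\label{sec:GP}
\subsection{Notation}
Let $\Delta_m$ be the set of probability vectors on $[m]\triangleq\{1,\dots,m\}$, where $m\ge2$. The source has distribution $\bq\in\Delta_m$ with positive entries, $Y$ has finite support, and $\bv_y\triangleq P_{X|Y=y}$. We write $\be_i$ for the unit vectors, $\one$ for the all-ones vector, and $\bar\theta\triangleq1-\theta$.

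A sign $\sigma$ distinguishes the bottleneck ($\sigma=+1$) from the funnel ($\sigma=-1$). Let $N_\sigma(f,m)$ be the least $k$ such that the corresponding problem has an optimal $W$ with at most $k$ symbols, for every such $P_{XY}$ and every $x$.

Throughout, $f$ is regular. Adding a multiple of $t-1$ to $f$, or multiplying $f$ by a positive constant, does not change $N_\sigma$. In the proofs we therefore assume that
\begin{equation}\label{eq:norm}
f(1+u)=u^2+O(u^3).
\end{equation}
Then $f(t)>0$ for $t\ne1$, and the only quadratic $f$ is $(t-1)^2$.

\subsection{Geometry of Representations}
We describe a symbol $w$ by its likelihood ratio $\br$, with entries $r_i=P_{X|W}(i|w)/q_i$. It lies in the simplex
\[
\R\triangleq\{\br\in\mathbb R_+^m:\ip{\bq}{\br}=1\}.
\]
Let $\M$ be the weakly compact set of probability measures on $\R$ with mean $\one$, and let $\M_k$ be its closed subset of measures with at most $k$ atoms. Representations with at most $k$ symbols correspond to the measures $\mu\in\M_k$. Writing $\mu[\phi]\triangleq\int\phi\,d\mu$, we have $I_f(W;X)=\mu[D_X]$ and $I_f(W;Y)=\mu[D_Y]$, where
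\begin{align*}
D_X(\br)&\triangleq\sum_iq_if(r_i),\\
D_Y(\br)&\triangleq\sum_yP_Y(y)f(\ip{\bv_y}{\br}).
\end{align*}
By \cite[Lemma~1]{hsu}, every pair $(\mu[D_X],\mu[D_Y])$ with $\mu\in\M$ is also attained in $\M_{m+1}$.

Put $\M(x)\triangleq\{\mu\in\M:\mu[D_X]=x\}$. For a compact set $\Z\subseteq\R$, let $\M(x,\Z)$ consist of the members of $\M(x)$ supported on $\Z$. Let $x_{\max}\triangleq I_f(X;X)$, and let $\mu_X$ be the measure of $W=X$, whose atoms are the $m$ vertices of $\R$. Since $D_X$ is strictly convex,
\begin{equation}\label{eq:ends}
\M(0)=\{\delta_\one\},\qquad\M(x_{\max})=\{\mu_X\}.
\end{equation}
Taking $Y=X$ and $x=x_{\max}$ shows that $N_\sigma(f,m)\ge m$. Hence $N_\sigma(f,m)$ is either $m$ or $m+1$.

It is convenient to fix the value of $I_f(W;X)$ and to study
\begin{equation}\label{eq:eq}
\max\{\sigma\mu[D_Y]:\mu\in\M(x)\}.
\end{equation}

\begin{mylmm}\label{lm:eq}
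$N_\sigma(f,m)=m$ if and only if \eqref{eq:eq} has a solution in $\M_m$ for every $P_{XY}$ and every $x\in[0,x_{\max}]$.
\end{mylmm}
\begin{proof}
A solution $\mu$ of \eqref{eq:B} or \eqref{eq:F} can be replaced by any solution of \eqref{eq:eq} at the value $\mu[D_X]$. This proves the ``if'' part.

Conversely, let $Y'$ consist of a fair coin together with $X$ or $Y$, as the coin decides. Then $D_{Y'}=(D_X+D_Y)/2$. With target $Y'$, every solution of \eqref{eq:B} or \eqref{eq:F} meets the constraint with equality. Otherwise, mixing it with a little of $\mu_X$ in \eqref{eq:B}, or of $\delta_\one$ in \eqref{eq:F}, would strictly improve it. These solutions therefore solve \eqref{eq:eq} for $Y$.
\end{proof}

\subsection{Dual Formulation}\label{sec:dual}
Our upper bounds use the duality of \cite{ww,hsu}. Let $0<x<x_{\max}$. The value of \eqref{eq:eq} is concave in $x$, so it has a supporting line at $x$, say of slope $\lambda$. The solutions of \eqref{eq:eq} then maximize $\mu[\sigma D_Y-\lambda D_X]$ over $\M$. This maximum is the concave envelope of $\sigma D_Y-\lambda D_X$ evaluated at $\one$. Since $\one$ is in the relative interior of $\R$, the envelope has a supporting affine function $\ell$ there. Thus
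\begin{equation}\label{eq:psi}
\psi\triangleq\sigma D_Y-\lambda D_X-\ell\le0\quad\text{on }\R,
\end{equation}
and the set of solutions of \eqref{eq:eq} is exactly $\M(x,\{\psi=0\})$.

\subsection{Selectable Sets}
Our lower bounds use the freedom to choose $Y$. Fix $\bq$, and let $\K$ be the uniform closure of the set of functions
\[
\sigma cD_Y+c'D_X+\ell
\]
on $\R$, where $Y$ is any finite target, $c\ge0$, $c'\in\mathbb R$, and $\ell$ is affine. Choosing between two targets by a revealed coin produces a convex combination of their functions $D_Y$. Hence $\K$ is a convex cone.

\begin{mylmm}\label{lm:cone}
The cone $\K$ contains
\begin{enumerate}
\item $\sigma f(\ip{\bv}{\br})$ for every $\bv\in\Delta_m$;
\item both $f(r_i)$ and $-f(r_i)$ for every $i\in[m]$;
\item $\sigma\ip{\ba}{\br}^2$ for every $\ba\in\mathbb R^m$.
\end{enumerate}
\end{mylmm}
\begin{proof}
For small $\epsilon>0$, let $Y$ be binary, with posterior $\bv$ with probability $\epsilon$ and posterior $(\bq-\epsilon\bv)/(1-\epsilon)$ otherwise. By \eqref{eq:norm}, $D_Y=\epsilon f(\ip{\bv}{\br})+O(\epsilon^2)$ uniformly on $\R$, which gives 1).

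Part 2) follows from 1) with $\bv=\be_i$ and the identity $-\sigma q_if(r_i)=-\sigma D_X+\sum_{j\ne i}\sigma q_jf(r_j)$.

In 3), subtracting a multiple of $\bq$ from $\ba$ changes the function by an affine term, so we may assume $\sum_ia_i=0$. Apply 1) with $\bv=\bq+\epsilon\ba$, and note that $\epsilon^{-2}f(1+\epsilon\ip{\ba}{\br})\to\ip{\ba}{\br}^2$ uniformly.
\end{proof}

If several targets are mixed with rapidly decreasing weights, each one serves to break the ties left by its predecessors. This suggests the following notion.

\begin{mydef}[Selectable Set]
A set $\Z$ is selectable, for given $f$, $\bq$ and $\sigma$, if it is obtained from $\R$ in finitely many steps, each of which replaces the current set by the set of maximizers on it of some function in $\K$.
\end{mydef}

\begin{mythm}[Selection]\label{thm:sel}
Let $f$ be regular, and suppose that $N_\sigma(f,m)=m$. If $\Z$ is selectable and $\M(x,\Z)\ne\emptyset$, then for every $\phi\in\K$ the maximum of $\mu[\phi]$ over $\M(x,\Z)$ is attained in $\M_m$. In particular, $\M(x,\Z)$ meets $\M_m$.
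\end{mythm}
\begin{proof}
See the Appendix.
\end{proof}

We record two consequences. The first is a test for tightness, and the second passes from one alphabet size to the next.

\begin{mylmm}\label{lm:circuit}
Let $\Z=\{\bz_1,\dots,\bz_{m+1}\}$ be a selectable set of $m+1$ points that spans $\mathbb R^m$ and is the support of some $\mu\in\M$. Let $\sum_j\gamma_j\bz_j=\zero$ be a nontrivial linear relation. If $\sum_j\gamma_jD_X(\bz_j)\ne0$, then $N_\sigma(f,m)=m+1$.
\end{mylmm}
\begin{proof}
The relation is unique up to scaling. The weights of any other member of $\M$ supported on $\Z$ thus differ from those of $\mu$ by a nonzero multiple of $(\gamma_j)$. Hence $\M(\mu[D_X],\Z)=\{\mu\}$, which does not meet $\M_m$.
\end{proof}

\begin{mylmm}\label{lm:lift}
For $s>1$, define the regular function $f^{[s]}(t)\triangleq f(st)-f(s)$. If $N_\sigma(f^{[s]},m)=m+1$, then $N_\sigma(f,m+1)=m+2$.
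\end{mylmm}
\begin{proof}
See the Appendix.
\end{proof}

\section{Cardinality of Bottleneck Problems}\label{sec:BP}
We now prove \eqref{eq:main}, treating non-quadratic $f$ first and $\chi^2$-information second.

\subsection{Non-Quadratic Bottlenecks and Funnels}
\begin{mythm}[Tightness]\label{thm:tight}
If $f$ is regular and is not a quadratic polynomial, then $N_+(f,m)=N_-(f,m)=m+1$ for every $m\ge3$.
\end{mythm}
\begin{proof}
See the Appendix.
\end{proof}

Lemma~\ref{lm:lift} reduces the theorem to $m=3$. There the construction depends on the first nonzero Taylor coefficient of $f$ at $1$ beyond the quadratic one. If its order is odd, we force three cyclically symmetric symbols and an erasure. This is the configuration found in \cite{benger} for the IB. If its order is even, we force the four corners of a trapezoid.

The resulting examples are not isolated. Suppose that $m$ symbols fall short at $(P_{XY},x)$, so that $0<x<x_{\max}$. A slight mixture of the optimum with $\delta_\one$ or $\mu_X$ satisfies the constraint strictly and still beats every feasible representation with $m$ symbols. The channels with $m$ outputs form a compact set, so this remains true for all nearby joint distributions. In particular, $P_{XY}$ can be taken to have positive rational entries.

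\subsection{Estimation Bottleneck and Estimation Privacy Funnel}
\begin{mythm}[Threshold at Six Letters]\label{thm:chi}
For $f(t)=t^2-1$,
\[
N_+(f,m)=N_-(f,m)=\begin{cases}m,&2\le m\le5,\\ m+1,&m\ge6.\end{cases}
\]
\end{mythm}
\begin{proof}
See the Appendix.
\end{proof}

Both $\chi^2$-informations depend on $W$ only through the matrix $\mu[\br\br^T]$; compare \cite[Lemma~1]{wang}. This matrix is completely positive, that is, a sum of matrices $\bc\bc^T$ with $\bc\ge\zero$. The least number of terms in such a sum is called the cp-rank. For $m\le4$ the cp-rank is at most $m$, but for $m=5$ it can be six \cite{djl,sbjs}. The theorem says that an \emph{optimal} matrix of cp-rank at most five nevertheless exists. The proof uses Hildebrand's classification of the extreme $5\times5$ copositive matrices \cite{hildebrand}. The idea of bounding the cp-rank through this classification comes from \cite{sbjs}.

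For $m=6$, we view the letters as the vertices of a triangle-free, non-bipartite graph with seven edges, and we force $W$ to be a random edge incident to $X$. Triangle-free graphs \cite{djl} and copositive matrices with finitely many zeros \cite{bsu} are known sources of large cp-rank, and the example borrows from both.

\section{Mrs.\ and Mr.\ Gerber's Channels}\label{sec:bin}
For a binary symmetric channel (BSC) and mutual information, Mrs.\ Gerber's Lemma solves the bottleneck with a binary $W$. Mr.\ Gerber's Lemma \cite[Theorem~2]{hsu} solves the funnel with a $W$ that either equals $X$ or is an erasure. We show which of these two forms is optimal for an arbitrary binary-input channel and the Hellinger information of order $\alpha>0$, given by
\[
f_\alpha(t)\triangleq\frac{t^\alpha-1}{\alpha-1},\qquad f_1(t)\triangleq t\log t.
\]

\begin{mythm}[Binary Sources]\label{thm:bin}
Let $m=2$ and $\alpha>0$.
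\begin{enumerate}
\item If $f$ is regular and $\sigma f^{(4)}(1)<0$, then $N_\sigma(f,2)=3$.
\item If $\sigma(\alpha-2)(\alpha-3)\ge0$, then $N_\sigma(f_\alpha,2)=2$.
\item If $\sigma(\alpha-2)(\alpha-3)<0$, then $N_\sigma(f_\alpha,2)=3$. In this case, for every $P_{XY}$ and $x$, some optimal $P_{W|X}$ is an erasure channel whose erasure probability may depend on the input.
\end{enumerate}
\end{mythm}
\begin{proof}
See the Appendix.
\end{proof}

The two problems thus exchange their roles for $2<\alpha<3$. Part 2) with $\alpha=1$ and $\sigma=+1$ is the theorem of Tang and Chen \cite{tang}. We follow their curvature argument, after a change of variable that makes it work at every order. The same thresholds $2$ and $3$ occur in Hirche's information combining bounds for the Hayashi conditional entropy \cite{hirche}. Table~\ref{tab} collects the results for this family.

\begin{table}[t]
\centering
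\caption{The pair $(N_+,N_-)$ for the Hellinger information of order $\alpha$}
\label{tab}
\begin{tabular}{c|ccc}
 & $m=2$ & $3\le m\le5$ & $m\ge6$\\\hline
$0<\alpha<2$ & $(2,3)$ & both $m+1$ & both $m+1$\\
$\alpha=2$ & $(2,2)$ & both $m$ & both $m+1$\\
$2<\alpha<3$ & $(3,2)$ & both $m+1$ & both $m+1$\\
$\alpha=3$ & $(2,2)$ & both $m+1$ & both $m+1$\\
$\alpha>3$ & $(2,3)$ & both $m+1$ & both $m+1$
\end{tabular}
\end{table}

\section{Final Remarks}
For regular $f$ and $m\ge3$, the bound $m+1$ of \cite{hsu} is optimal for \eqref{eq:B} and \eqref{eq:F}, except for $\chi^2$-information on three, four or five letters. This is a statement about exact optimality. In the bottleneck, merging the two symbols that contribute least to $I_f(W;Y)$ loses at most a fraction $2/(m+1)$ of the optimum. We have not determined $N_\sigma(f,2)$ for every regular $f$. Nor do our results cover non-analytic $f$, Arimoto information, or the problems of \cite{hsu} with two different functions, where the proof of part 2) of Lemma~\ref{lm:cone} no longer applies.

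\appendix
\subsection{Proof of Theorem~\ref{thm:sel} (Selection)}
We use induction on the number of steps. For $\Z=\R$, the claim is that $\mu[\phi]$ has the same maximum over the compact sets $\M(x)$ and $\M(x)\cap\M_m$. By Lemma~\ref{lm:eq} this holds for $\phi=\sigma D_Y$. It is preserved by nonnegative scaling and by uniform limits. It is also preserved by adding $c'D_X+\ell$, whose integral is constant on $\M(x)$. So it holds on all of $\K$.

Suppose that the claim holds for $\Z$, and let $\Z'$ be the set of maximizers of $\phi_0\in\K$ on $\Z$. If $\M(x,\Z')$ is nonempty, it is the set of maximizers of $\mu[\phi_0]$ over $\M(x,\Z)$. Given $\phi\in\K$ and $\epsilon>0$, choose $\nu_\epsilon\in\M_m$ maximizing the integral of $\phi_0+\epsilon\phi$ over $\M(x,\Z)$. For every $\mu\in\M(x,\Z')$,
\[
0\le\mu[\phi_0]-\nu_\epsilon[\phi_0]\le\epsilon\big(\nu_\epsilon[\phi]-\mu[\phi]\big).
\]
Let $\nu\in\M_m\cap\M(x,\Z)$ be a limit point of $\nu_\epsilon$ as $\epsilon\to0$. Then $\nu[\phi_0]=\mu[\phi_0]$, so $\nu\in\M(x,\Z')$. Moreover $\nu[\phi]\ge\mu[\phi]$, as required.

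\subsection{Proof of Lemma~\ref{lm:lift}}
Suppose that $N_\sigma(f,m+1)=m+1$. Take any $P_{XY}$ with $m$ source letters, and let $D_X$ and $D_Y$ be formed with $f^{[s]}$. Consider a source $X'$ with distribution $\bq'=(\bq/s,\,1-1/s)$, and use $f$ for this source.

By Lemma~\ref{lm:cone} and strict convexity, $f(r'_{m+1})$ minus its chord on $[0,s/(s-1)]$ selects
\[
\Z=\{(s\br,0):\br\in\R\}\cup\{\bz\},\qquad\bz\triangleq\tfrac{s}{s-1}\be_{m+1}.
\]
A probability measure $\mu'$ on $\Z$ has mean $\one$ exactly when it gives mass $1-1/s$ to $\bz$ and its remaining part is $1/s$ times the image of some $\mu\in\M$ under $\br\mapsto(s\br,0)$. The function
\[
\phi(\br')\triangleq\sigma\sum_yP_Y(y)f(\ip{(\bv_y,0)}{\br'})
\]
belongs to the cone of $X'$. Up to additive constants that do not depend on $\mu$, we have $\mu'[D_{X'}]=s^{-2}\mu[D_X]$ and $\mu'[\phi]=s^{-1}\sigma\mu[D_Y]$.

By Theorem~\ref{thm:sel}, problem \eqref{eq:eq} for $f^{[s]}$ therefore has a solution $\mu$ for which $\mu'$ has at most $m+1$ atoms. One of them is $\bz$, so $\mu\in\M_m$. Lemma~\ref{lm:eq} gives $N_\sigma(f^{[s]},m)=m$.

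\subsection{Proof of Theorem~\ref{thm:tight} (Tightness)}
If $f$ is not quadratic, neither is $f^{[s]}$. By Lemma~\ref{lm:lift} and induction, it suffices to treat $m=3$. Fix $\sigma$. By analyticity, there are $j\ge3$ and $c\ne0$ such that
\[
f(1+u)=u^2+cu^j+O(u^{j+1}).
\]

\emph{Case 1: $j$ is odd.} Let $\bq$ be uniform. We use the coordinates $\bu=\br-\one$, in which $\sum_iu_i=0$ and the members of $\M$ have mean $\zero$. We have
\[
3D_X(\bu)=\|\bu\|^2+c\sum_iu_i^j+O(\|\bu\|^{j+1}).
\]
The ratio $\sigma\|\bu\|^2/D_X(\bu)$ extends continuously to $\zero$, with value $3\sigma$. Since $j$ is odd and $2^j-2\ne0$, it takes values on both sides of $3\sigma$ along the line through $(2,-1,-1)$. Its maximum $\lambda$ is thus attained on a compact set $\A_0$ that does not contain $\zero$. This set is invariant under the cyclic shift $\pi$ of the coordinates. The function $\sigma\|\bu\|^2-\lambda D_X\in\K$ selects $\{\zero\}\cup\A_0$.

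We next remove pairs of points with opposite directions. For $\bv\in\Delta_3$, put
\[
\phi_\bv(\bu)\triangleq\sum_{l=0}^2f(1+\ip{\bv}{\pi^l\bu}).
\]
Then $\phi_\bv$ is $\pi$-invariant, $\phi_\bv(\zero)=0$, and $\sigma\phi_\bv\in\K$. Let $\bv^1,\bv^2,\dots$ be dense in $\Delta_3$. Let $\lambda_n$ be the maximum of $\sigma\phi_{\bv^n}/D_X$ on $\A_{n-1}$, and let $\A_n$ be the set where it is attained. Each $\A_n$ is nonempty, compact and $\pi$-invariant, and $\sigma\phi_{\bv^n}-\lambda_nD_X$ selects $\{\zero\}\cup\A_n$ from $\{\zero\}\cup\A_{n-1}$.

Suppose that every $\A_n$ contains two points with opposite directions. By compactness, $\bigcap_n\A_n$ then contains points $\bu$ and $-t\bu$ with $t>0$. By density,
\[
\phi_\bv(-t\bu)=\kappa\,\phi_\bv(\bu)\quad\text{for all }\bv\in\Delta_3,
\]
where $\kappa=D_X(-t\bu)/D_X(\bu)>0$. Take $\bv=\bq+\epsilon\bu/\|\bu\|^2$ with $|\epsilon|$ small. Since $\ip{\bu}{\pi\bu}=\ip{\bu}{\pi^2\bu}=-\|\bu\|^2/2$, we obtain $H(-t\epsilon)=\kappa H(\epsilon)$, where
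\[
H(\epsilon)\triangleq f(1+\epsilon)+2f(1-\epsilon/2).
\]
The coefficient of $\epsilon^j$ in $H$ is $c(1-2^{1-j})\ne0$. Hence $(-t)^j=\kappa$, which is impossible for odd $j$.

So some $\A_n$ has no two points with opposite directions. Put $\Z=\{\zero\}\cup\A_n$, and take $0<x<\min_{\A_n}D_X$. A mixture of $\delta_\zero$ with the uniform measure on a $\pi$-orbit in $\A_n$ shows that $\M(x,\Z)\ne\emptyset$. Every member of $\M(x,\Z)$ gives positive mass both to $\zero$ and to $\A_n$. Its part on $\A_n$ has mean $\zero$, and so it cannot consist of one or two atoms. Thus $\M(x,\Z)$ does not meet $\M_3$, and Theorem~\ref{thm:sel} gives $N_\sigma(f,3)=4$.

\emph{Case 2: $j$ is even.} We proceed in three steps.

\emph{Step 1: two parallel segments.} The function $\omega(t)\triangleq\sigma(t-1)^2/f(t)$ extends continuously to $[0,\infty)$ and has a strict local extremum at $1$. Whether this is a maximum or a minimum, every $T>1$ close enough to $1$ satisfies
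\[
\omega(T)<\lambda^*\triangleq\max_{[0,T]}\omega.
\]
Fix such a $T$, and define on $[0,T]$
\[
\varphi_\lambda(t)\triangleq\sigma(t-1)^2-\lambda f(t)=(\omega(t)-\lambda)f(t).
\]
Note that $\varphi_\lambda(1)=\varphi_\lambda'(1)=0$. For $\lambda<\lambda^*$, let $\ell_\lambda$ be a supporting line at $1$ of the concave envelope of $\varphi_\lambda$. The compact set $\mathcal C_\lambda\triangleq\{\varphi_\lambda=\ell_\lambda\}$ contains $1$ in its convex hull. It does not contain $1$ itself, since then $\ell_\lambda\equiv0$, whereas $\varphi_\lambda$ takes a positive value.

Let $\lambda\uparrow\lambda^*$. Then $0\le\ell_\lambda(1)\le\max\varphi_\lambda\to0$. The slopes of $\ell_\lambda$ stay bounded, because $\ell_\lambda(0)$ and $\ell_\lambda(T)$ are bounded below. Any limit of these lines lies above $\varphi_{\lambda^*}$ and touches it at $1$, so $\ell_\lambda\to0$. Since $\varphi_{\lambda^*}(T)<0$, we can fix $\lambda<\lambda^*$ with $T\notin\mathcal C_\lambda$. The least and greatest points $a,b$ of $\mathcal C_\lambda$ satisfy $0\le a<1<b<T$.

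Now consider the sources
\begin{equation}\label{eq:prior}
\bq=\frac{(\theta,\bar\theta,\tau)}{1+\tau},\qquad 0<\theta<1,\quad b<1+\frac1\tau<T.
\end{equation}
On $\R$, the coordinate $r_3$ ranges over $[0,1+1/\tau]$. By Lemma~\ref{lm:cone}, $\varphi_\lambda(r_3)-\ell_\lambda(r_3)$ belongs to $\K$, and it selects $\{r_3\in\mathcal C_\lambda\}$. Then $f(r_3)$ minus its chord on $[a,b]$ selects the union of the segments $\{r_3=a\}$ and $\{r_3=b\}$.

\emph{Step 2: four corners.} Put $A\triangleq1+(1-a)\tau$ and $B\triangleq1-(b-1)\tau$, so that $A>B>0$. The endpoints of the two segments are
\begin{align*}
\bz_1&=(A/\theta,0,a),&\bz_2&=(0,A/\bar\theta,a),\\
\bz_3&=(B/\theta,0,b),&\bz_4&=(0,B/\bar\theta,b).
\end{align*}
They span $\mathbb R^3$. They also form the support of a member of $\M$, since $\one$ is in the relative interior of their convex hull $\R\cap\{a\le r_3\le b\}$. Their linear relation is $(\bz_1-\bz_2)/A=(\bz_3-\bz_4)/B$. A function $\phi$ thus agrees with an affine function on these four points exactly when
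\[
\Lambda\phi\triangleq\frac{\phi(\bz_1)-\phi(\bz_2)}{A}-\frac{\phi(\bz_3)-\phi(\bz_4)}{B}
\]
vanishes. The function $g(t)\triangleq(f(t)-f(0))/t$ is strictly increasing, so $E(\theta)\triangleq g(A/\theta)-g(B/\theta)>0$. Direct substitution gives
\[
\Lambda f(r_1)=\frac{E(\theta)}{\theta},\quad\Lambda f(r_2)=-\frac{E(\bar\theta)}{\bar\theta},\quad\Lambda f(r_3)=0.
\]
Therefore $\phi=\theta f(r_1)/E(\theta)+\bar\theta f(r_2)/E(\bar\theta)\in\K$ agrees with an affine function $\ell$ on the four points. Since $\phi$ is strictly convex on each segment, $\phi-\ell$ selects $\{\bz_1,\dots,\bz_4\}$. Finally,
\[
(1+\tau)\Lambda D_X=E(\theta)-E(\bar\theta).
\]
By Lemma~\ref{lm:circuit}, it remains to find $\theta$ and $\tau$ in \eqref{eq:prior} with $E(\theta)\ne E(\bar\theta)$.

\emph{Step 3: choice of the source.} Suppose that there are none. The numbers $a$ and $b$ do not depend on $\theta$ or $\tau$. For fixed $\theta$, the difference $E(\theta)-E(\bar\theta)$ is analytic in $\tau$ on $(-\frac1{1-a},\frac1{b-1})$. It vanishes on a subinterval, and hence everywhere. For odd $k$, the $k$th derivative of $E(\theta)$ in $\tau$ at $\tau=0$ is
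\[
\big((1-a)^k+(b-1)^k\big)h_k(\theta),\quad h_k(\theta)\triangleq\theta^{-k}g^{(k)}(1/\theta).
\]
So $h\triangleq h_1$ and $h_3$ are both invariant under $\theta\mapsto\bar\theta$. The recursion $h_{k+1}=-\theta h_k'-kh_k$ gives $h_3=\theta^2h''+4\theta h'+2h$. Using the symmetry of $h$, we get
\[
0=h_3(\theta)-h_3(\bar\theta)=(2\theta-1)h''(\theta)+4h'(\theta).
\]
Hence $(2\theta-1)^2h'(\theta)$ is constant, and its value at $\theta=1/2$ is zero. Thus $h$ is a constant $\kappa$, which means that $g'(t)=\kappa/t$ for $t>1$. It follows that $f''(t)=\kappa/t$ for $t>1$, and so $f'''(1)=-f''(1)\ne0$. This gives $j=3$, contradicting that $j$ is even.

\subsection{Proof of Theorem~\ref{thm:chi} (Threshold at Six Letters)}
For quadratic $f$, the normalizations of $f^{[s]}$ and $f$ coincide. By Lemma~\ref{lm:lift}, it suffices to prove that $N_\sigma(f,6)=7$ and $N_\sigma(f,5)=5$.

\emph{Six letters.} Here $\K$ contains every quadratic form $Q$. Indeed, for large $c$ the form $Q+\sigma c\|\br\|^2$ is $\sigma$ times a sum of squares, and $-\sigma c\|\br\|^2\in\K$ by part 2) of Lemma~\ref{lm:cone}.

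Consider the graph on $[6]$ with edge set
\[
\mathcal E=\{12,\,23,\,34,\,45,\,51,\,36,\,61\}.
\]
It is triangle-free, with degrees $(d_i)=(3,2,3,2,2,2)$. Take
\[
\bq=(3,2,6,2,2,6)/21,
\]
and let $W$ be a uniformly random edge incident to $X$. The symbol $ij$ has probability $p_{ij}=q_i/d_i+q_j/d_j$ and likelihood ratio $\bz_{ij}=(\be_i/d_i+\be_j/d_j)/p_{ij}$.

The form $-\sum r_ir_j$, summed over the non-adjacent pairs $i<j$, selects the vectors whose support is contained in an edge. On the vectors supported in the edge $kl$, we have
\[
2\sum_{ij\in\mathcal E}d_id_jr_ir_j-\sum_id_i^2r_i^2=-(d_kr_k-d_lr_l)^2.
\]
The form on the left therefore selects exactly the seven points $\bz_{ij}$. They span $\mathbb R^6$, because the odd cycle $12345$ yields $\be_1,\dots,\be_5$ and the edge $61$ then yields $\be_6$. Their linear relation comes from the four-cycle:
\[
p_{12}\bz_{12}-p_{23}\bz_{23}+p_{36}\bz_{36}-p_{61}\bz_{61}=\zero.
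\]
Its coefficients sum to zero, and
\[
p_{ij}\big(D_X(\bz_{ij})+1\big)=\frac{q_i/d_i^2+q_j/d_j^2}{q_i/d_i+q_j/d_j}.
\]
The sum in Lemma~\ref{lm:circuit} is thus
\[
\frac5{12}-\frac7{18}+\frac{13}{30}-\frac{11}{24}=\frac1{360}\ne0,
\]
and $N_\sigma(f,6)=7$.

\emph{Five letters.} A symmetric matrix $\mathbf A$ is copositive if $\br^T\mathbf A\br\ge0$ for all $\br\ge\zero$. Its zeros are the nonzero vectors $\br\ge\zero$ with $\br^T\mathbf A\br=0$. We use the following form of the classification of extreme copositive matrices.

\begin{mylmm}[{\cite{hildebrand}; see also \cite[Sec.~2.3]{shaked}}]\label{lm:hild}
Every copositive $5\times5$ matrix is a finite sum of copositive matrices of the following types:
\begin{enumerate}
\item[(a)] Hildebrand matrices, each of which has exactly five zeros up to scaling;
\item[(b)] nonzero positive semidefinite matrices;
\item[(c)] permuted and diagonally scaled Horn matrices. For each of these there are nonzero $\bb_1,\dots,\bb_5\ge\zero$ such that every zero is a nonnegative combination of $\bb_i$ and $\bb_{i+1}$ for some $i$, with indices modulo $5$;
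\item[(d)] entrywise nonnegative matrices with zero diagonal.
\end{enumerate}
\end{mylmm}

By Lemma~\ref{lm:eq} and \eqref{eq:ends}, we must solve \eqref{eq:eq} in $\M_5$ for $0<x<x_{\max}$. Let $\mu$ be a finitely supported solution, let $\psi$ be as in \eqref{eq:psi}, and put $\Z=\{\psi=0\}$. The function $\psi$ is a polynomial of degree at most two. Using $\ip{\bq}{\br}=1$, we can write $-\psi(\br)=\br^T\mathbf A\br$ on $\R$, and $\mathbf A$ is then copositive. Decompose it as in Lemma~\ref{lm:hild}. Every point of $\Z$ is a zero of every summand.

\emph{Some summand has type (a).} Then $|\Z|\le5$, so $\mu\in\M_5$.

\emph{Some summand has type (b).} Then $\Z$ lies in a linear subspace of dimension four, and the vectors $(\br,D_X(\br))$ with $\br\in\Z$ span a space of dimension at most five. By Carath\'eodory's theorem for cones, $(\one,x)$ is a nonnegative combination of at most five of them. Pairing with $\bq$ shows that the coefficients sum to one. This gives a member of $\M(x,\Z)\cap\M_5$, which solves \eqref{eq:eq}.

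\emph{Some summand has type (c).} Put $\mathbf B_i=[\bb_i\ \bb_{i+1}]$. Grouping the atoms of $\mu$, we can write
\[
\mathbf M\triangleq\mu[\br\br^T]=\sum_{i=1}^5\mathbf B_i\mathbf S_i\mathbf B_i^T,
\]
where the $2\times2$ matrices $\mathbf S_i$ are positive semidefinite and entrywise nonnegative. Such decompositions of $\mathbf M$ form a compact set, as one sees by taking traces. Choose one that maximizes $\sum_i[\mathbf S_i]_{11}$. If some $\mathbf S_i$ were nonsingular, we could move a small amount from $[\mathbf S_i]_{22}$ to $[\mathbf S_{i+1}]_{11}$ and increase this sum. Hence each $\mathbf S_i$ has rank at most one, and $\mathbf M=\sum_{i=1}^5\bc_i\bc_i^T$ with $\bc_i\ge\zero$.

Place mass $\ip{\bq}{\bc_i}^2$ at $\bc_i/\ip{\bq}{\bc_i}$ for each nonzero $\bc_i$. This measure has second moment $\mathbf M$, mean $\mathbf M\bq=\one$ and total mass $\bq^T\mathbf M\bq=1$. It gives $D_X$ and $D_Y$ the same integrals as $\mu$, so it is a solution in $\M_5$.

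\emph{All summands have type (d), or $\mathbf A=\zero$.} Then $\Z$ contains the vertices of $\R$, and whether $\br\in\Z$ depends only on the support of $\br$. Minimize $\nu[D_X]$ over the measures $\nu\in\M$ supported on the atoms of $\mu$. A basic optimal solution of this linear program has linearly independent atoms $\bz_1,\dots,\bz_k$, and $\nu[D_X]\le x$.

The matrix $[\bz_1\cdots\bz_k]$ has a nonzero $k\times k$ minor. We can therefore label the atoms by distinct elements of $[5]$ so that each atom is positive in the coordinate given by its label. With these labels, $\nu$ is a $5\times5$ channel $\mathbf P=P_{W|X}$ in which every output $w$ either is unused or satisfies $P_{W|X}(w|w)>0$.

Consider the channels $(1-t)\mathbf P+t\mathbf I$ for $0\le t\le1$. The likelihood ratio of each used output either has the same support as at $t=0$ or is a vertex of $\R$, so it stays in $\Z$. Meanwhile $I_f(W;X)$ moves continuously from $\nu[D_X]\le x$ to $x_{\max}$. Some $t$ therefore gives a member of $\M(x,\Z)\cap\M_5$, which solves \eqref{eq:eq}.

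\subsection{Proof of Theorem~\ref{thm:bin} (Binary Sources)}
For 1), let $\bq$ be uniform and write $\br=(1+u,1-u)$. Then
\[
D_X=u^2+f^{(4)}(1)u^4/24+O(u^6).
\]
Since $\sigma f^{(4)}(1)<0$, the ratio $\sigma u^2/D_X$ exceeds its limit at $0$ for small $u\ne0$. Its maximum $\lambda$ is thus attained on a compact symmetric set $\A$ that does not contain $0$, and $\sigma u^2-\lambda D_X$ selects $\Z=\{0\}\cup\A$. For $0<x<\min_\A D_X$, the set $\M(x,\Z)$ is nonempty by symmetry. Each of its members gives positive mass to $u=0$, to $u>0$ and to $u<0$. Theorem~\ref{thm:sel} gives $N_\sigma(f,2)=3$. Since $f_\alpha^{(4)}(1)=\alpha(\alpha-2)(\alpha-3)$, this also proves the first assertion of 3).

Now let $f=f_\alpha$ and $\kappa=\alpha-2$. As in Lemma~\ref{lm:eq}, it suffices to find solutions of \eqref{eq:eq} of the stated forms, and by \eqref{eq:ends} we may assume $0<x<x_{\max}$. Regard the function $\psi\le0$ of \eqref{eq:psi} as a function of $p=q_1r_1\in[0,1]$. If $\psi\equiv0$, every member of $\M(x)$ is a solution. A suitable BSC and a suitable erasure channel then prove both 2) and 3).

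Assume that $\psi\not\equiv0$. Then $\psi$ cannot be concave between two of its zeros. Otherwise it would vanish between them, and hence everywhere by analyticity on $(0,1)$. For some $w_y\ge0$ and real $c_1,c_2$, we have
\[
\psi''(p)=\sigma\sum_yw_y\ip{\bv_y}{\br}^\kappa+c_1r_1^\kappa+c_2r_2^\kappa.
\]
For $\kappa\ne0$, the variable $z=(r_1/r_2)^\kappa$ is strictly monotone in $p\in(0,1)$, and
\begin{equation}\label{eq:curv}
r_2^{-\kappa}\psi''(p)=\sigma\sum_yw_yL_{\bv_y}(z)+c_1z+c_2,
\end{equation}
where $L_\bv(z)\triangleq(v_1z^{1/\kappa}+v_2)^\kappa$. Differentiation gives
\[
L_\bv''(z)=\frac{1-\kappa}{\kappa}\,v_1v_2\,(v_1+v_2z^{-1/\kappa})^{\kappa-2}z^{-1/\kappa-1}.
\]
So \eqref{eq:curv} is concave in $z$ if $\sigma\kappa(\kappa-1)\ge0$, and convex in $z$ if $\sigma\kappa(\kappa-1)<0$.

Under the hypothesis of 2), the set $\{\psi''>0\}$ is therefore an interval, possibly empty. This is also true for $\kappa=0$, where $\psi''$ is constant. Suppose that $\psi$ has zeros $p_1<p_2<p_3$. Since $p_2$ is an interior maximum, $\psi''(p_2)\le0$. Hence $\psi$ is concave on $[p_1,p_2]$ or on $[p_2,p_3]$, which we have excluded. So $\psi$ has at most two zeros, and every solution lies in $\M_2$.

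Under the hypothesis of 3), the set $\{\psi''\le0\}$ is an interval, and it contains every interior zero of $\psi$. Hence $\psi$ has at most one interior zero. Every solution then has at most one symbol that does not determine $X$, so it is an erasure channel.

\end{document}
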